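# Strong convergence without an anchor for split equality problems defined by convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous algorithm for the split equality fixed point problem converges weakly, and anchor terms are usually added to obtain strong convergence. We prove that no anchor is needed when the two mappings are projections onto sets given by finitely many convex polynomial inequalities in Hilbert spaces, or proximal mappings of functions with such epigraphs. We assume that a solution exists and that the usual norm-free step sizes are kept bounded. No compactness, symmetry, closed range or constraint qualification is required. For the same class of data we obtain strong convergence of cyclic projections, the CQ algorithm and the proximal point algorithm on solvable problems. A second theorem, for constant relaxation parameters, covers resolvents of monotone polynomial mappings and polynomial nonexpansive mappings with an interior solution. Two examples show that strong convergence can fail for a single circular cone and for a quadratic quasi-nonexpansive mapping.

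**Keywords:** Strong convergence, split equality problem, convex polynomial, alternating projections, Hilbert spaces.

**MSC(2020):** Primary: 47J25; Secondary: 47H09, 90C25.

## 1. Introduction

All Hilbert spaces in this paper are real. We write $F(S)$ for the fixed point set of a mapping $S$, and $P_C$ for the projection onto a closed convex set $C$. A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if this holds whenever $y\in F(S)$.

Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and mappings $S:H_1\to H_1$, $T:H_2\to H_2$, Moudafi's split equality fixed point problem [19] asks for

$$x\in F(S),\quad y\in F(T)\quad\text{with}\quad Ax=By. \tag{1.1}$$

Its solution set is denoted by $\Gamma$. Zhao [22] studied the iteration

$$\begin{cases}
r_n=Ax_n-By_n,\\
u_n=x_n-\gamma_nA^*r_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nSu_n,\\
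v_n=y_n+\gamma_nB^*r_n,\qquad y_{n+1}=(1-\beta_n)v_n+\beta_nTv_n.
\end{cases} \tag{1.2}$$

The steps are selected without knowing $\|A\|$ or $\|B\|$, by means of the quotient

$$q_n=\frac{\|r_n\|^2}{\|A^*r_n\|^2+\|B^*r_n\|^2}\qquad(q_n=\infty\text{ if }r_n=0).$$

Zhao obtained weak convergence for quasi-nonexpansive $S,T$ with $I-S$ and $I-T$ demiclosed at $0$. To get strong convergence, Shehu, Ogbuisi and Iyiola [21] added anchor terms $t_nu$ and $t_nv$, where $t_n\to0$ and $\sum t_n=\infty$. They applied their scheme to projections, resolvents and proximal mappings, and their first example of a quasi-nonexpansive mapping is the polynomial $x\mapsto(0,x_1^2,x_2^2,\dots)$. This suggests a question: *is the anchor needed when the data are polynomial?*

For general data, unanchored methods can converge only weakly. This was shown by Genel and Lindenstrauss [13] for averaged mappings, by Güler [14] for the proximal point algorithm and by Hundal [16] for alternating projections. Recent examples are given in [5].

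The classical positive results assume compactness, interior points or a regularity condition [3, 6], or else linearity, oddness or evenness [1, 2, 9]. Borwein, Sims and Tam [8] sought norm convergence for sets that occur in practice, and treated lattice cones. Borwein, Li and Yao [7] obtained rates for sets defined by convex polynomials in $\mathbb R^n$, using Hölder error bounds. In infinite dimensions such bounds fail even for two subspaces.

We use the step interval of [21] with an upper bound added. For some $\epsilon\in(0,1]$, we require

$$\epsilon\le\gamma_n\le\min\{1/\epsilon,\ 2q_n-\epsilon\}. \tag{1.3}$$

Since $q_n\ge(\|A\|^2+\|B\|^2)^{-1}$, the norm-free rule $\gamma_n=\min\{\bar\gamma,q_n\}$ satisfies (1.3) for any $\bar\gamma>0$. The user need not know $\epsilon$.

Our main result, Theorem 3.2, assumes (1.3), $\Gamma\ne\emptyset$ and $\alpha_n,\beta_n\in[\epsilon,2-\epsilon]$. It shows that (1.2) converges strongly when $S,T$ are projections or proximal mappings described by finitely many convex polynomials. More precisely, $z_n=(x_n,y_n)$ satisfies

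$$\|z_t-z_s\|^2\le c\,\big(\|z_t-z^*\|^2-\|z_s-z^*\|^2\big)\qquad(t\le s) \tag{1.4}$$

for every solution $z^*$. The constant depends only on $\epsilon$ and on the number and degrees of the polynomials.

Inequalities of this form were studied for projections onto linear subspaces by Sakai [20] and by Kirchheim, Kopecká and Müller [18]. Inequality constraints destroy the symmetry available there, and we replace it by a colouring argument (Lemma 2.4). To our knowledge, the resulting convergence theorem is new even for the projected Landweber method with finitely many linear inequalities.

Theorem 3.3 treats polynomial monotone and nonexpansive mappings. Section 5 shows that convexity of the polynomials cannot be weakened to convexity of the set they define, and that nonexpansiveness cannot be weakened to quasi-nonexpansiveness.

## 2. Preliminaries

A *polynomial* on a Hilbert space, scalar or vector valued, is a finite sum of mappings $x\mapsto M_k(x,\dots,x)$ with $M_k$ bounded and $k$-linear, $k\ge0$. We write $N_C(x)$ for the normal cone and $\operatorname{prox}_f=(I+\partial f)^{-1}$. Standard facts about these notions can be found in [4].

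**Definition 2.1.** Let $m\ge1$ and $d\ge2$. A *CP set of type $(m,d)$* is a nonempty set

$$C=\{x\in H:g_1(x)\le0,\dots,g_m(x)\le0\},$$

where the $g_i$ are convex polynomials of degree at most $d$. A proper function $f:H\to(-\infty,\infty]$ is a *CP function of type $(m,d)$* if its epigraph is such a set in $H\times\mathbb R$.

Half-spaces, sets $\{x:\|Lx-b\|\le\rho\}$ with $L$ bounded and linear, and closed affine subspaces are CP sets. So are their nonempty finite intersections. The indicator of a CP set plus a maximum of finitely many convex polynomials is a CP function.

For a convex polynomial $g$, put $D_g(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle\ge0$. Throughout, $K=1+d^2$. The next lemma is a quasi-triangle inequality of a kind familiar from Monge–Ampère theory [12].

**Lemma 2.2.** *If $g$ is a convex polynomial of degree at most $d$, then*

$$D_g(a,b)\le K\big(D_g(a,e)+D_g(b,e)\big)\qquad(a,b,e\in H).$$

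*In particular, $D_g(a,b)\le KD_g(b,a)$.*

*Proof.* The polynomial $h(t)=D_g(b+t(a-b),e)$ is convex. Hence $0\le h\le M:=\max\{h(0),h(1)\}$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$ when $\deg P\le d$. Applied to $h-M/2$, it gives $|h'(0)|\le d^2M$. Therefore $D_g(a,b)=h(1)-h(0)-h'(0)\le KM$. For the last assertion take $e=a$. □

**Lemma 2.3.** *Let $C$ be a CP set of type $(m,d)$ and let $e\in C$. There are functions $w_1,\dots,w_m:C\to[0,\infty)$ with the following property. For each $x\in C$ and $\xi\in N_C(x)$ there are $\mu_1,\dots,\mu_m\ge0$ such that, for all $y\in C$,*

$$\sum_i\mu_iw_i(y)\le K\big(\langle\xi,x-y\rangle+\langle\xi,x-e\rangle\big),$$

$$\langle\xi,x-y\rangle\le K^2\Big(\sum_i\mu_iw_i(y)+\langle\xi,x-e\rangle\Big).$$

*Proof.* Let $V$ be the closed affine hull of $C$, and let $\mathcal I$ be the set of $i$ for which $g_i$ does not vanish identically on $C$. A polynomial that vanishes on a simplex vanishes on its affine hull. Hence $g_i=0$ on $V$ for $i\notin\mathcal I$, and

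$$C=\{x\in V:g_i(x)\le0,\ i\in\mathcal I\}.$$

For each $i\in\mathcal I$ choose a point of $C$ at which $g_i<0$. Their average satisfies all these inequalities strictly, so Slater's condition holds in $V$.

The point $x$ maximizes $\langle\xi,\cdot\rangle$ on $C$. The Lagrange multiplier rule therefore gives $\mu_i\ge0$, zero for $i\notin\mathcal I$, with $\mu_ig_i(x)=0$ and $\xi-\sum\mu_i\nabla g_i(x)\perp V-V$. Writing $D_i=D_{g_i}$, we obtain

$$\langle\xi,x-y\rangle=\sum_i\mu_i\big(D_i(y,x)-g_i(y)\big)\qquad(y\in C).$$

In particular, $\sum\mu_iD_i(e,x)\le\langle\xi,x-e\rangle$. Define $w_i(y)=D_i(y,e)-g_i(y)\ge0$. By Lemma 2.2,

$$D_i(y,e)\le KD_i(y,x)+KD_i(e,x),\qquad D_i(y,x)\le KD_i(y,e)+K^2D_i(e,x).$$

Add $-g_i(y)\ge0$ to both inequalities, multiply by $\mu_i$ and sum. □

The next lemma is the main step. For a sequence $(e_k)$ we write $e(k,l]=e_{k+1}+\dots+e_l$.

**Lemma 2.4.** *For each integer $m\ge0$ and each $\Lambda\ge1$ there is a constant $c(m,\Lambda)$ with the following property. Let $a_0,\dots,a_N$ be points of a normed space. Let $e_k,\mu_{i,k},w_{i,k}\ge0$ for $1\le k\le N$ and $1\le i\le m$, and put*

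$$W(k,l)=\sum_{i=1}^m\mu_i(k,l]\,w_{i,l}.$$

*Suppose that, for all $0\le k<l\le N$,*

*(a) $\|a_{l-1}-a_l\|^2\le e_l$;*

*(b) $\|a_k-a_l\|^2\le\Lambda W(k,l)+e(k,l]$;*

*(c) $W(k,l)\le\Lambda\|a_k-a_l\|^2+e(k,l]$.*

*Then $\|a_0-a_N\|^2\le c(m,\Lambda)\,e(0,N]$.*

*Proof.* We use induction on $m$. For $m=0$ the assertion is (b). Let $m\ge1$, and let $R=\max_k\|a_0-a_k\|$ be attained at $k=s$. We may assume that $R^2>8e(0,N]$.

Let $t$ be the last index before $s$ with $\|a_0-a_t\|\le R/2$. By (b) and (c),

$$\frac{R^2}{8\Lambda}\le W(0,k)\le2\Lambda R^2\qquad(t<k\le s).$$

Give each such $k$ one *colour* $i$ for which $\mu_i(0,k]w_{i,k}\ge R^2/(8m\Lambda)$. If $k$ has colour $i$ and $k\le l\le s$, then $\mu_i(0,k]w_{i,l}\le W(0,l)\le2\Lambda R^2$. Consequently

$$w_{i,l}\le\Theta w_{i,k},\qquad\Theta:=16m\Lambda^2. \tag{2.1}$$

*Claim.* There are constants $c_0\le\dots\le c_m$, depending only on $m$ and $\Lambda$, such that $\|a_k-a_l\|^2\le c_je(k,l]$ whenever $t\le k<l\le s$ and at most $j$ colours occur strictly between $k$ and $l$.

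If no colour occurs, then $l=k+1$, and (a) gives $c_0=1$. Assume the claim for $j-1$. Choose a colour $i$ that occurs strictly between $k$ and $l$, and let $k_0<\dots<k_p$ be all its occurrences there.

The claim for $j-1$ applies to the pairs $(k,k_0)$, $(k_p,l)$ and $(k_{r-1},k_r)$. In particular, (c) gives

$$\mu_i(k_{r-1},k_r]\,w_{i,k_r}\le(\Lambda c_{j-1}+1)\,e(k_{r-1},k_r].$$

Summing and using (2.1), we find for $r<r'$ that

$$\mu_i(k_r,k_{r'}]\,w_{i,k_{r'}}\le\Theta(\Lambda c_{j-1}+1)\,e(k_r,k_{r'}].$$

Thus, along this subsequence, the $i$th term of $W$ can be absorbed into $e$. Put $c'=1+\Lambda\Theta(\Lambda c_{j-1}+1)$. The points $a_{k_0},\dots,a_{k_p}$ satisfy (a)–(c) with the same $\Lambda$, the $m-1$ indices $h\ne i$, and the data

$$e'_r=c'e(k_{r-1},k_r],\qquad\mu'_{h,r}=\mu_h(k_{r-1},k_r],\qquad w'_{h,r}=w_{h,k_r}.$$

The induction hypothesis on $m$ yields

$$\|a_{k_0}-a_{k_p}\|^2\le c(m-1,\Lambda)\,c'\,e(k_0,k_p].$$

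Adding the two end pieces proves the claim with $c_j=3\max\{c_{j-1},c(m-1,\Lambda)c'\}$.

Finally, $R/2\le\|a_t-a_s\|$, so $R^2\le4c_me(0,N]$. □

For polynomial mappings we shall verify a weakened form of oddness. Conditions of this kind go back to Bruck [10].

**Definition 2.5.** A mapping $S:H\to H$ is *of polynomial type at* $x^*\in F(S)$ if one of the following holds:

(i) $S=(I+M)^{-1}$ for a monotone polynomial $M:H\to H$;

(ii) $S=\Pi\circ P_\Omega$, where $\Omega$ is bounded, closed and convex, $x^*\in\operatorname{int}\Omega$, and the polynomial $\Pi:H\to H$ is nonexpansive on $\Omega$.

In both cases $S$ is nonexpansive on $H$.

**Lemma 2.6.** *Let $S$ be of polynomial type at $0$, and put $N=I-S$. For every bounded set there is a constant $c$ such that, for $a,b$ in that set,*

$$|\langle Na,b\rangle+\langle Nb,a\rangle|\le c\big(\langle Na,a\rangle+\langle Nb,b\rangle\big).$$

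*Proof.* Put $\Omega=H$ in case (i) and $M=I-\Pi$ in case (ii). Then $M$ is monotone on $\Omega$, $M0=0$, and $-\theta\Omega\subset\Omega$ for some $\theta\in(0,1]$. Write $\Delta(a)=\langle Ma,a\rangle$.

For $a\in\Omega$, the polynomial $s\mapsto\langle M(sa),a\rangle$ takes values in $[0,\Delta(a)]$ on $[0,1]$. By equivalence of norms on polynomials of bounded degree, its modulus on $[-1,1]$ is at most $c_1\Delta(a)$, with $c_1$ depending only on $\deg M$. For $a,b\in\Omega$ and $s,t\in\{1,-\theta\}$, monotonicity now gives

$$\Psi(s,t):=t\langle M(sa),b\rangle+s\langle M(tb),a\rangle\le\Delta(sa)+\Delta(tb)\le c_1\big(\Delta(a)+\Delta(b)\big).$$

On the other hand,

$$\theta^2\Psi(1,1)+\theta\Psi(1,-\theta)+\theta\Psi(-\theta,1)+\Psi(-\theta,-\theta)=0.$$

Hence

$$|\langle Ma,b\rangle+\langle Mb,a\rangle|\le3c_1\theta^{-2}\big(\Delta(a)+\Delta(b)\big)\qquad(a,b\in\Omega). \tag{2.2}$$

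In case (i), put $a'=Sa$ and $b'=Sb$. Then $Na=Ma'$, $\langle Na,a\rangle=\Delta(a')+\|Ma'\|^2$, and $\langle Na,b\rangle=\langle Ma',b'\rangle+\langle Ma',Mb'\rangle$. The assertion follows from (2.2).

In case (ii), put $a'=P_\Omega a$ and $b'=P_\Omega b$, so that $Na=(a-a')+Ma'$. If $\Omega$ contains the ball of radius $\rho>0$ about $0$, then $\langle a-a',a'\rangle\ge\rho\|a-a'\|$. Also $\|Ma'\|^2\le2\Delta(a')$, because $\|\Pi a'\|\le\|a'\|$. Therefore

$$\langle Na,a\rangle\ge\rho\|a-a'\|+\Delta(a')-\tfrac14\|Ma'\|^2\ge\rho\|a-a'\|+\tfrac12\Delta(a').$$

On bounded sets, $\langle Na,b\rangle-\langle Ma',b'\rangle=O(\|a-a'\|+\|b-b'\|)$. Again (2.2) finishes the proof. □

For (1.2) we write $G(x,y)=Ax-By$ and $\hat z_n=(u_n,v_n)=z_n-\gamma_nG^*r_n$.

**Lemma 2.7.** *Under (1.3) there is $c_\epsilon>0$, depending only on $\epsilon$, such that for every $z^*\in\ker G$,*

$$\|z_n-z^*\|^2-\|\hat z_n-z^*\|^2\ge c_\epsilon\big(\|r_n\|^2+\|G^*r_n\|^2\big).$$

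*Proof.* Assume $r_n\ne0$. The left side equals

$$E=2\gamma_n\|r_n\|^2-\gamma_n^2\|G^*r_n\|^2=\gamma_n(2q_n-\gamma_n)\|G^*r_n\|^2.$$

Thus $\epsilon^2\|G^*r_n\|^2\le E$ and $2\epsilon\|r_n\|^2\le(1+\epsilon^{-4})E$. □

## 3. Main results

We begin with a statement that applies to several algorithms.

**Theorem 3.1.** *Let $\kappa\ge1$. For $1\le j\le q$, let $f_j$ be a CP function of type $(m,d)$ on a Hilbert space $E_j$, and let $L_j:H\to E_j$ be linear with $\|L_j\|\le\kappa$. Suppose that $L_jz^*$ minimizes $f_j$ for every $j$. Let $\{z_n\}\subset H$, and put*

$$\delta_n=\|z_n-z^*\|^2-\|z_{n+1}-z^*\|^2.$$

*Assume that there are $p_{j,n}\in E_j$, $\lambda_{j,n}\in[1/\kappa,\kappa]$ and $\xi_{j,n}\in\lambda_{j,n}\partial f_j(p_{j,n})$ such that*

$$z_n-z_{n+1}=\sum_jL_j^*\xi_{j,n},\qquad\sum_j\big(\|\xi_{j,n}\|^2+\|p_{j,n}-L_jz_n\|^2\big)\le\kappa\delta_n. \tag{3.1}$$

*Then (1.4) holds with $c=c(q,m,d,\kappa)$. In particular, $\{z_n\}$ converges strongly.*

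*Proof.* After translations we may assume that $z^*=0$ and $f_j(0)=0$. All implied constants below depend only on $q,m,d,\kappa$.

**Step 1.** By (3.1), $\delta_n\ge0$ and $\|z_n-z_{n+1}\|^2=O(\delta_n)$. Since $2\langle z_n-z_{n+1},z_n\rangle=\delta_n+\|z_n-z_{n+1}\|^2$, we have

$$\sum_j\langle\xi_{j,n},p_{j,n}\rangle=\langle z_n-z_{n+1},z_n\rangle+O(\delta_n)=O(\delta_n).$$

The subgradient inequality shows that every term is nonnegative, and gives

$$0\le\lambda_{j,n}f_j(p_{j,n})\le\langle\xi_{j,n},p_{j,n}\rangle=O(\delta_n). \tag{3.2}$$

For any indices $n,s$, define

$$\sigma(n,s)=\sum_j\Big[\langle\xi_{j,n},p_{j,n}-p_{j,s}\rangle-\lambda_{j,n}\big(f_j(p_{j,n})-f_j(p_{j,s})\big)\Big]\ge0.$$

From (3.1) and (3.2),

$$\langle z_{n+1}-z_n,z_s\rangle=-\sum_j\langle\xi_{j,n},L_jz_s\rangle=\sigma(n,s)+O(\delta_n+\delta_s). \tag{3.3}$$

The vector $(\xi_{j,n},-\lambda_{j,n})$ is normal to the epigraph of $f_j$ at $(p_{j,n},f_j(p_{j,n}))$. Apply Lemma 2.3 to each epigraph with $e=(0,0)$, and use (3.2). We obtain nonnegative numbers $\mu_i(n)$ and $w_i(s)$, $1\le i\le qm$, such that

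$$\begin{aligned}
\sigma(n,s)&\le K^2\sum_i\mu_i(n)w_i(s)+O(\delta_n),\\
\sum_i\mu_i(n)w_i(s)&\le K\sigma(n,s)+O(\delta_n).
\end{aligned} \tag{3.4}$$

**Step 2.** To control the term $\delta_s$ in (3.3), we compare with iterates at which $\delta_n$ is smallest. This device is familiar from the Landweber method [15].

Fix $t<s$. Put $n_0=t$, and let $n_{k+1}$ be the first $n\in(n_k,s]$ with $\delta_n\le\delta_{n_k}$, as long as one exists. This gives $n_0<\dots<n_N$.

Suppose that $n_k<n\le n_{k+1}$, or that $k=N$ and $n_N<n\le s$. Then $\delta_r\ge\delta_{n_k}$ for $n_k\le r<n$. Using (3.3) and $\sigma\ge0$, we get

$$\|z_n-z_{n_k}\|^2=\|z_n\|^2-\|z_{n_k}\|^2-2\sum_{r=n_k}^{n-1}\langle z_{r+1}-z_r,z_{n_k}\rangle\le O\Big(\sum_{r=n_k}^{n-1}\delta_r\Big). \tag{3.5}$$

Next, $\delta_{n_l}\le\delta_r$ for $t\le r\le n_l$. For $k<l$, (3.3) therefore gives

$$\begin{aligned}
\|z_{n_l}-z_{n_k}\|^2&=\|z_{n_k}\|^2-\|z_{n_l}\|^2+2\sum_{r=n_k}^{n_l-1}\langle z_{r+1}-z_r,z_{n_l}\rangle\\
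&=2\sum_{r=n_k}^{n_l-1}\sigma(r,n_l)+O\Big(\sum_{r=n_k}^{n_l-1}\delta_r\Big).
\end{aligned} \tag{3.6}$$

**Step 3.** Set

$$a_k=z_{n_k},\qquad\mu_{i,k}=\sum_{r=n_{k-1}}^{n_k-1}\mu_i(r),\qquad w_{i,k}=w_i(n_k),\qquad e_k=c'\sum_{r=n_{k-1}}^{n_k-1}\delta_r.$$

If $c'=c'(q,m,d,\kappa)$ is large enough, then (3.5) gives hypothesis (a) of Lemma 2.4. Likewise (3.4) and (3.6) give (b) and (c), with $\Lambda=2K^2$ and $qm$ terms.

That lemma bounds $\|z_t-z_{n_N}\|^2$, and (3.5) bounds $\|z_{n_N}-z_s\|^2$. Together they yield $\|z_t-z_s\|^2=O(\sum_{r=t}^{s-1}\delta_r)$, which is (1.4). Since $\sum\delta_r<\infty$, the sequence is Cauchy. □

**Theorem 3.2.** *Let $S=\operatorname{prox}_f$ and $T=\operatorname{prox}_g$, where $f$ and $g$ are CP functions of type $(m,d)$ on $H_1$ and $H_2$. Assume that $\Gamma\ne\emptyset$, that (1.3) holds, and that $\alpha_n,\beta_n\in[\epsilon,2-\epsilon]$. Then, from every starting point, the sequence (1.2) converges strongly to a point of $\Gamma$. Moreover, (1.4) holds for every $z^*\in\Gamma$ with $c=c(m,d,\epsilon)$.*

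*Proof.* Let $z^*=(x^*,y^*)\in\Gamma$. Then $x^*$ minimizes $f$, and $u_n-Su_n\in\partial f(Su_n)$. Hence $\langle u_n-Su_n,Su_n-x^*\rangle\ge0$, and

$$\|x_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\alpha_n(2-\alpha_n)\|u_n-Su_n\|^2.$$

The same holds in the second variable. With Lemma 2.7, this gives

$$\delta_n\ge c_\epsilon\big(\|r_n\|^2+\|G^*r_n\|^2\big)+\epsilon^2\big(\|u_n-Su_n\|^2+\|v_n-Tv_n\|^2\big). \tag{3.7}$$

Apply Theorem 3.1 in $H_1\times H_2$ with the following data.

| $f_j$ | $L_j(x,y)$ | $p_{j,n}$ | $\lambda_{j,n}$ | $\xi_{j,n}$ |
|---|---|---|---|---|
| $f$ | $x$ | $Su_n$ | $\alpha_n$ | $\alpha_n(u_n-Su_n)$ |
| $g$ | $y$ | $Tv_n$ | $\beta_n$ | $\beta_n(v_n-Tv_n)$ |
| $\frac12\lVert G\,\cdot\rVert^2$ | $(x,y)$ | $z_n$ | $\gamma_n$ | $\gamma_nG^*r_n$ |

By (3.7) and $\|\hat z_n-z_n\|\le\epsilon^{-1}\|G^*r_n\|$, condition (3.1) holds with $\kappa$ depending only on $\epsilon$. This proves (1.4) and strong convergence. Since $\delta_n\to0$, (3.7) and the continuity of $G,S,T$ show that the limit lies in $\Gamma$. □

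The next theorem allows mappings that do not come from a minimization problem. Given Lemma 2.6, its proof follows the argument used for odd mappings in [1, 10].

**Theorem 3.3.** *Let $(x^*,y^*)\in\Gamma$, and let $S$ and $T$ be of polynomial type at $x^*$ and $y^*$, respectively. Assume (1.3), and let $\alpha_n=\alpha$ and $\beta_n=\beta$ be constants in $(0,1)$. Then, from every starting point, the sequence (1.2) converges strongly to a point of $\Gamma$.*

*Proof.* Translate $(x^*,y^*)$ to $0$. Put $\delta_n=\|z_n\|^2-\|z_{n+1}\|^2$ and

$$N(x,y)=\big(\alpha(x-Sx),\ \beta(y-Ty)\big),$$

so that $z_{n+1}=\hat z_n-N\hat z_n$. With $\tau=\max\{\alpha,\beta\}<1$, nonexpansiveness gives $\|Nz\|^2\le2\tau\langle Nz,z\rangle$. By Lemma 2.7,

$$\delta_n\ge c_\epsilon\big(\|r_n\|^2+\|G^*r_n\|^2\big)+2(1-\tau)\langle N\hat z_n,\hat z_n\rangle. \tag{3.8}$$

Thus $\{z_n\}$ and $\{\hat z_n\}$ are bounded, $\sum\delta_n<\infty$, and $z_{n+1}-z_n\to0$.

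By (3.8) and Lemma 2.6, we have, uniformly in $n$ and $k$,

$$\langle\hat z_n,\hat z_k\rangle-\langle z_n,z_k\rangle=-(\gamma_n+\gamma_k)\langle r_n,r_k\rangle+\gamma_n\gamma_k\langle G^*r_n,G^*r_k\rangle=O(\delta_n+\delta_k),$$

$$\langle z_{n+1},z_{k+1}\rangle-\langle\hat z_n,\hat z_k\rangle=-\langle N\hat z_n,\hat z_k\rangle-\langle N\hat z_k,\hat z_n\rangle+\langle N\hat z_n,N\hat z_k\rangle=O(\delta_n+\delta_k).$$

Consequently, for some constant $c$,

$$\|z_n-z_k\|^2\le\|z_{n+1}-z_{k+1}\|^2+c(\delta_n+\delta_k).$$

For fixed $n\le k$ we have $z_{n+l}-z_{k+l}\to0$ as $l\to\infty$. Iterating the last inequality therefore gives $\|z_n-z_k\|^2\le2c\sum_{r\ge n}\delta_r$. So $\{z_n\}$ is Cauchy, and (3.8) shows that its limit lies in $\Gamma$. □

## 4. Some applications

### 4.1. Split equality problem

The indicator of a CP set is a CP function, so Theorem 3.2 has the following special case.

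**Theorem 4.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be CP sets with $A(C)\cap B(Q)\ne\emptyset$. Take $S=P_C$ and $T=P_Q$, with parameters as in Theorem 3.2. Then (1.2) converges strongly to a pair $(x,y)\in C\times Q$ with $Ax=By$.*

For instance, $A$ and $B$ may be multiplication by $3t^4$ on $L^2[0,1]$, as in [21, Example 5.1], although this operator does not have closed range.

### 4.2. Convex and split feasibility problems

**Theorem 4.2.** *(i) If $C_1,\dots,C_q$ are CP sets with a common point, then $z_{n+1}=P_{C_q}\cdots P_{C_1}z_n$ converges strongly to a common point.*

*(ii) Let $C,Q$ be CP sets and let $A$ be bounded and linear, with $C\cap A^{-1}(Q)\ne\emptyset$. If $\gamma>0$ and $\gamma\|A\|^2<2$, then the CQ algorithm [11]*

$$z_{n+1}=P_C\big(z_n-\gamma A^*(I-P_Q)Az_n\big)$$

*converges strongly to a point of $C\cap A^{-1}(Q)$.*

*Proof.* We apply Theorem 3.1 to indicator functions, with $z^*$ a solution.

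(i) Put $L_j=I$, $p_{0,n}=z_n$, $p_{j,n}=P_{C_j}p_{j-1,n}$ and $\xi_{j,n}=p_{j-1,n}-p_{j,n}$. Then $\sum_j\|\xi_{j,n}\|^2\le\delta_n$ and $\|p_{j,n}-z_n\|^2\le q\delta_n$. This gives (3.1).

(ii) Put $L_1=A$, $p_{1,n}=P_QAz_n$ and $\xi_{1,n}=\gamma(Az_n-p_{1,n})$. Put also $L_2=I$, $p_{2,n}=z_{n+1}$ and $\xi_{2,n}=z_n-A^*\xi_{1,n}-z_{n+1}$. The projection inequality gives

$$\delta_n\ge\gamma(2-\gamma\|A\|^2)\|Az_n-p_{1,n}\|^2+\|\xi_{2,n}\|^2,$$

and (3.1) follows.

In both cases the limit is a solution because $p_{j,n}-L_jz_n\to0$. □

### 4.3. Convex polynomial programs

**Theorem 4.3.** *Let $f$ be a CP function and $A$ a bounded linear operator. Suppose that $f+\frac12\|A\cdot-b\|^2$ has a minimizer. If $\gamma>0$ and $\gamma\|A\|^2<2$, then*

$$z_{n+1}=\operatorname{prox}_{\gamma f}\big(z_n-\gamma A^*(Az_n-b)\big)$$

*converges strongly to a minimizer.*

*Proof.* Let $z^*$ be a minimizer. It minimizes each of the CP functions

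$$f_1=\tfrac12\|A(\cdot-z^*)\|^2,\qquad f_2=f+\langle A^*(Az^*-b),\cdot\rangle.$$

With $\xi_{1,n}=\gamma\nabla f_1(z_n)$, the iteration reads $z_{n+1}=\operatorname{prox}_{\gamma f_2}(z_n-\xi_{1,n})$. Put $\xi_{2,n}=z_n-\xi_{1,n}-z_{n+1}\in\gamma\partial f_2(z_{n+1})$. Then

$$\delta_n\ge\gamma(2-\gamma\|A\|^2)\|A(z_n-z^*)\|^2+\|\xi_{2,n}\|^2.$$

So Theorem 3.1 applies with $L_1=L_2=I$, $p_{1,n}=z_n$ and $p_{2,n}=z_{n+1}$. The limit is a fixed point of the iteration, hence a minimizer. □

Taking $A=0$ gives the proximal point algorithm. Taking $f$ to be an indicator gives the projected Landweber method, including the case where the least residual is attained but is not zero.

### 4.4. Polynomial self-mappings of a ball

**Theorem 4.4.** *Let a polynomial $\Pi$ be a nonexpansive self-mapping of a closed ball $\Omega$. If $x_1\in\Omega$ and $0<\alpha<1$, then $x_{n+1}=(1-\alpha)x_n+\alpha\Pi x_n$ converges strongly to a fixed point.*

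*Proof.* By the Browder and Krasnosel'skiĭ–Mann theorems [4], $x_n$ converges weakly to a fixed point $\bar x$. If $\bar x\in\operatorname{int}\Omega$, apply Theorem 3.3 with $S=\Pi P_\Omega$, $T=I$ and $A=B=0$. Otherwise, centre the ball at $0$. Then $\|x_n\|\le\|\bar x\|$, and weak convergence implies strong convergence. □

**Remark 4.5.** The upper bound on $\gamma_n$ is used in both Theorems 3.2 and 3.3, and we make no claim without it. We have not settled the mixed case in which $S$ is as in Theorem 3.2 and $T$ as in Theorem 3.3, nor the case of real analytic data.

## 5. Examples

A circular cone $\{(s,h):\|h\|\le s\}$ is a convex set defined by the polynomial inequalities $-s\le0$ and $\|h\|^2-s^2\le0$. The second polynomial is not convex, and this is enough for the conclusion of Theorem 4.1 to fail. The idea of leading the iterates along a slowly turning, weakly null sequence comes from [13, 16]. The point here is that one circular cone suffices.

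**Example 5.1.** *Let $\beta\in(0,1]$. There are separable Hilbert spaces, a circular cone $Q\subset H_2$, operators with $\|A\|,\|B\|\le1$, and a starting point such that (1.2), with*

$$S=I,\qquad T=P_Q,\qquad\beta_n=\beta,\qquad\gamma_n=\min\{\tfrac12,q_n\}=\tfrac12,$$

*converges weakly but not strongly.*

*Proof.* Let $H_1$ consist of the continuous functions $x$ on $[9,\infty)$ that vanish at $9$, are affine on each $[k^2,(k+1)^2]$, and satisfy $\|x\|^2=\int x^2t^{-4}\,dt<\infty$. Put

$$\ell(x)=2\int x\,t^{-3}\,dt,\qquad Lx=\sqrt2\,t^{-3/2}x'\in L^2(9,\infty).$$

The functional $\ell$ is bounded by the Cauchy–Schwarz inequality. The operator $L$ is bounded because $\int(x')^2\le12(2k+1)^{-2}\int x^2$ on each $[k^2,(k+1)^2]$.

Let $H_2=\mathbb R\times L^2(9,\infty)$ and $Q=\{(s,h):\|h\|\le s\}$. Put $Jx=\theta(\ell(x),Lx)$, where $\theta\in(0,1]$ is so small that $\|J\|\le\frac12$. For $k\ge3$ define the cone

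$$\Gamma_k=\{(x,Jx):Jx\in Q,\ x=0\text{ on }[9,k^2]\}.$$

The function $\rho_k(t)=\max\{t-k^2,0\}$ satisfies

$$\|\rho_k\|^2=\frac1{3k^2},\qquad\ell(\rho_k)=\|L\rho_k\|=\frac1{k^2}.$$

So $h_k=\sqrt3\,k\rho_k$ is a unit vector, and $\zeta_k=(h_k,Jh_k)\in\Gamma_k$. The supports of the $h_k$ escape to infinity, so $\zeta_k\rightharpoonup0$.

Let $z=(x,Jx)\in\Gamma_k$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int|x|t^{-4}\,dt\le\frac13\int_{k^2}^\infty|x'|t^{-3}\,dt\le\frac{\|Lx\|}{6k^2}\le\frac{\ell(x)}{6k^2}.$$

Hence $\langle\rho_k,x\rangle=\ell(x)/2-k^2\int xt^{-4}\,dt\ge\ell(x)/3\ge0$.

Put $\eta_k=(2k+1)/k^2<1$. Since $0\le\rho_k-\rho_{k+1}\le\eta_kk^2$, we get $\langle\rho_{k+1},x\rangle\ge(1-\eta_k/2)\langle\rho_k,x\rangle$. Thus

$$\langle h_{k+1},x\rangle\ge\sqrt{1+\eta_k}\,(1-\eta_k/2)\langle h_k,x\rangle\ge(1-\eta_k^2)\langle h_k,x\rangle.$$

The vectors $Jx,Jh_k,Jh_{k+1}$ lie in $Q$. Therefore $\langle Jh_{k+1},Jx\rangle\ge0$ and

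$$\langle Jh_k,Jx\rangle\le2\ell(h_k)\ell(x)\le6k^{-2}\langle h_k,x\rangle.$$

We conclude that

$$\langle\zeta_{k+1},z\rangle\ge c_k\langle\zeta_k,z\rangle\quad(z\in\Gamma_k),\qquad c_k=\frac{1-\eta_k^2}{1+6k^{-2}}. \tag{5.1}$$

Set $a_3=\frac12$ and $a_{k+1}=c_ka_k$. Since $\sum(1-c_k)<\infty$, we have $\inf a_k>0$.

Now let $H_3=H_2\times\ell_2$. For $j\ge4$, let $\varphi_j$ be evaluation at $j^2$, rescaled to have norm one. Given $0\le b_j\le2^{-j}$, put

$$Ax=\big(Jx,(b_j\varphi_j(x))_{j\ge4}\big),\qquad By=(y,0).$$

For each choice of $(b_j)$, one step of (1.2) is a composition of two averaged nonexpansive mappings whose common fixed point set is $\Gamma\ni0$. The iterates therefore converge weakly to a solution, and their distance to each solution is nonincreasing [4, Chapter 5].

Start at $z_1=\zeta_3$. Call *problem $k$* the problem with $b_4,\dots,b_k>0$ and all later $b_j=0$. Its solution set is $\Gamma_k$. We choose the $b_j$ inductively. Suppose that the iterates of problem $k$ satisfy

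$$\langle\zeta_k,z_{n_k}\rangle>a_k \tag{5.2}$$

for some $n_k$. This holds for $k=3$ with $n_3=1$.

Every $\lambda\zeta_k$ with $\lambda>0$ solves problem $k$. Letting $\lambda\to\infty$ in $\|z_{n+1}-\lambda\zeta_k\|^2\le\|z_n-\lambda\zeta_k\|^2$ shows that $\langle\zeta_k,z_n\rangle$ is nondecreasing. By (5.1), the weak limit $\bar z\in\Gamma_k$ satisfies $\langle\zeta_{k+1},\bar z\rangle>a_{k+1}$. Hence

$$\langle\zeta_{k+1},z_{n_{k+1}}\rangle>a_{k+1}$$

for some $n_{k+1}>n_k$.

This iterate depends continuously on $A$ in the operator norm. So there is $\omega_k\in(0,1]$ such that the inequality persists whenever $b_j\le2^{-j}\omega_k$ for all $j>k$. Choose $b_{k+1}>0$ subject to the finitely many restrictions imposed so far, and continue.

The iterates of the final problem satisfy (5.2) for every $k$. Since $\zeta_k\rightharpoonup0$ and $\inf a_k>0$, they cannot converge strongly. □

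The second example shows that the anchor in [21] cannot be dropped even for quadratic quasi-nonexpansive mappings. It combines a weighted form of the mapping $(0,x_1^2,x_2^2,\dots)$ with the energy-preserving coupling of dyadic fluid models [17].

**Example 5.2.** *Let $\alpha\in(0,1]$, and let $\Omega$ be the closed unit ball of $\ell_2$. There is a polynomial $\Pi$ of degree two with $\Pi(\Omega)\subset\Omega$ such that $S=\Pi P_\Omega$ is quasi-nonexpansive, $F(S)=\{0\}$, and $I-S$ is demiclosed at $0$, but the sequence*

$$x(1)=(1,0,0,\dots),\qquad x(n+1)=(1-\alpha)x(n)+\alpha Sx(n)$$

*converges only weakly. This sequence is the first component of (1.2) when $A=B=0$ and $\alpha_n=\alpha$.*

*Proof.* For $0\le b_k\le\frac19$, let $\Pi=I-M$, where

$$(Mx)_k=9b_k^2x_k+b_kx_kx_{k+1}-b_{k-1}x_{k-1}^2$$

and the last term is absent for $k=1$. For $x\in\Omega$, each of the three terms defines a vector of norm at most $(\sum b_k^2x_k^2)^{1/2}$. Thus $\|Mx\|^2\le9\sum b_k^2x_k^2=\langle Mx,x\rangle$, and for every $\alpha\in(0,1]$,

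$$\|x\|^2-2\alpha\langle Mx,x\rangle\le\|x-\alpha Mx\|^2\le\|x\|^2-\alpha\langle Mx,x\rangle. \tag{5.3}$$

In particular $\Pi(\Omega)\subset\Omega$. When all $b_k>0$, the mapping $S$ is quasi-nonexpansive with $F(S)=\{0\}$.

For demiclosedness, suppose that $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$. Then $p_n=P_\Omega y_n$ satisfies $y_n-p_n\to0$ and $Mp_n\to0$. So $\langle Mp_n,p_n\rangle\to0$. Each coordinate of $p_n$ tends to zero, and $y=0$.

The iterates $x(n)$ have nonnegative coordinates. Let $R_k$ denote truncation to the first $k$ coordinates. For nonnegative $x\in\Omega$ we have, coordinatewise,

$$0\le R_k(I-\alpha M)x\le R_k(I-\alpha M)R_kx.$$

Hence (5.3) gives

$$\|R_kx(n+1)\|^2\le\Big(1-9\alpha\min_{j\le k}b_j^2\Big)\|R_kx(n)\|^2. \tag{5.4}$$

Fix $b_1,\dots,b_k>0$. By (5.4), the series $I_k=\alpha b_k\sum_nx_k(n)^2$ converges uniformly in the later parameters. Each term is a polynomial in finitely many of them, so $I_k$ depends continuously on them.

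If the later parameters all vanish, then $x_{k+1}(n+1)=x_{k+1}(n)+\alpha b_kx_k(n)^2$, which gives $I_k\le1$. Therefore $I_k\le2$ whenever $\sup_{j>k}b_j$ is small enough. We can thus choose positive $b_k$ successively so that $I_k\le2$ for all $k$ and $\sum b_k\le\frac1{72}$.

By (5.4), $x(n)\rightharpoonup0$. By (5.3),

$$\|x(n)\|^2\ge1-18\sum_kb_kI_k\ge\tfrac12\qquad\text{for all }n.\qquad\square$$
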